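# Nth Roots of Clauses: a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muggleton's completeness theorem for inverting implication says that a certain non-deterministic algorithm can recover a clause from any of its nth powers. If the algorithm writes its least generalisation in new variables, as it does in his examples, this is false for every n ≥ 3. It becomes true for all equality-free clauses and all n when one step may select two sets of literals instead of two literals. A short proof is given from two elementary facts about subsumption. The same proof identifies exactly the roots found by the unaltered algorithm, and so covers every true instance of the original statement. If the generalisation may instead reuse variables, the unaltered algorithm is shown to be complete for all n ≥ 2.

## 1 Introduction

A clause can imply another without θ-subsuming it. In Plotkin's [7] example

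$$p(f(X)) \leftarrow p(X) \qquad\text{and}\qquad p(f(f(X))) \leftarrow p(X)$$

the second clause is obtained by resolving the first with itself. Muggleton [5] calls a clause derived from $n$ copies of $C$ an nth power of $C$, and gives an algorithm for recovering $C$ from it. His main result [5, Theorem 26] is that this algorithm is correct and complete.

On its natural reading, in which the generalisation formed by the algorithm has new variables, that result cannot be proved as stated. Example 10 below refutes it. The following is proved instead. As the definition of flattening in [5] requires, roots and powers are assumed not to contain the equality symbol.

1. If step 2 may select sets of literals, the algorithm is correct and complete for all clauses and all $n \geq 1$ (Theorem 7).
2. The unaltered algorithm finds exactly the roots which pass a simple subsumption test (Theorem 8). These include all square roots.
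3. On the other reading, in which variables may be reused, the original theorem holds for the unaltered algorithm (Theorem 11). For $n=1$ this needs the assumption, made in [5], that step 2 can be carried out.

One construction gives all three results. Standard definitions are collected in Appendix A.

## 2 Earlier work

The argument in [5] follows a derivation through flattening. It shows that the unifiers between flattened clauses are renamings and that unflattening distributes over resolution. Two inductions then describe the flattened nth power, and one of these contains the error. In the present proof no flattened clause is ever resolved, and the form of the nth power is never computed.

Gottlob [1] showed that when $C$ implies a non-tautological clause $G$, the positive and negative parts of $C$ each θ-subsume $G$. Lemma 2 refines this for powers. Its starting point, that a parent subsumes its resolvent apart from one literal, is also used by Idestam-Almquist [3, Proposition 19]. Flattening was brought to inverse resolution by Rouveirol and Puget [9], and its relation to generalisation was studied by Rouveirol [8] and Hirata [2]. Muggleton [5, Section 5.6] observed that a flattening may contain material which disappears on unflattening. Lemma 4 turns this to advantage.

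Lapointe and Matwin [4] and Idestam-Almquist [3] invert self-resolution by other methods. Nienhuys-Cheng and de Wolf [6] found a separate error in [5], in its statement of the subsumption theorem. None of these results is assumed below. The author knows of no other proof of Muggleton's Theorem 26, and of no earlier counterexample.

## 3 Nth powers and subsumption

**Definition 1 (nth powers and used literals)** *Let $C_1,..,C_n$ be alphabetic variants, or copies, of $C$. Let $G_1=C_1$, and for $1<k\leq n$ let $G_k$ be a resolvent of $G_{k-1}$ and $C_k$. Any variant $G$ of $G_n$ is an nth power of $C$, and $C$ is an nth root of $G$. A literal of $C$ is used in this derivation if a copy of it, or a descendant of such a copy, is resolved upon.*

The powers are those of [5]. The next lemma finds two large parts of a root inside its power.

**Lemma 2 (Surviving literals)** *Let $P$ and $N$ be the sets of positive and negative literals of $C$ used in deriving an nth power $G$. Then $C-N$ and $C-P$ both θ-subsume $G$.*

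**Proof.** The case $n=1$ is trivial. Otherwise each copy enters the derivation by being resolved upon one of its literals. The first two copies enter together, on literals of opposite sign. So there is a last copy which enters on a negative literal. At every later step the new copy enters on a positive literal, and the literal removed from the other parent is therefore negative. Thus every literal lost from the chosen copy is negative and used. The literals of $C-N$ survive, and the composition of the unifiers carries them into $G_n$. Exchanging signs gives the result for $C-P$. ∎

## 4 Flattening and subsumption

Auxiliary clauses may have equations in their bodies, that is, as negative literals. The other literals of such a clause $K$ are called *ordinary*, and form the set $K^\circ$. The following notions are from [5].

**Definition 3 (Canonical flattening)** *If the equations of $K$ have a simultaneous mgu $\mu$ then $unflat(K)=K^\circ\mu$. The clause $K$ is flat if the arguments of each ordinary literal are distinct variables and each equation has the form $x=y$ or $x=f(y_1,..,y_m)$. A canonical flattening of $G$ is a flat clause whose unflattening is a variant of $G$.*

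Flattenings are obtained by *abstraction*, which replaces an occurrence of a term $t$ by a new variable $z$ and adds the equation $z=t$. This preserves the unflattening, since eliminating $z$ undoes it. To flatten a clause whose equations have variables on the left, abstract every argument of each ordinary literal, and then repeatedly abstract the non-variable arguments on the right of equations.

Say that $K$ *fits* $G$ if some substitution $\sigma$ unifies the equations of $K$ and satisfies $K^\circ\sigma\subseteq G$. By the definition of an mgu, this holds exactly when $unflat(K)$ exists and θ-subsumes $G$. If clauses without common variables each fit $G$ then so does their union.

**Lemma 4 (Extension to a flattening)** *A flat clause $K$ which fits $G$ is a subset of a canonical flattening of $G$.*

**Proof.** Take $\sigma$ as above, restricted to $vars(K)$. Rename the variables of $G$ and of the terms $x\sigma$, for $x\in vars(K)$, apart from $K$. Consider

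$$K\;\cup\; G\;\cup\;\{\,\overline{x=x\sigma} : x\in vars(K)\,\}.$$

The substitution $\sigma$ is an mgu of the added equations, unifies those of $K$, and maps $K^\circ\cup G$ onto $G$. So this clause unflattens to $G$. Now flatten the literals outside $K$ by abstraction. ∎

## 5 Constructing the nth roots of a clause

The algorithm is given $G$ and $n$. A run fails if one of its steps cannot be carried out.

**Algorithm 1 (nth root algorithm)**

1. *Choose a canonical flattening $F$ of $G$.*
2. *Choose from $F^\circ$ a set $S$ of positive literals and a set $T$ of negative literals. Let $H=F-(S\cup T)$.*
3. *Choose $B_1,B_2\subseteq H$, each of cardinality $|H|/n$, and pair off their literals so that paired literals are alphabetic variants. Let $B$ be the least generalisation of the pairs, written in new variables.*
4. *By matching, find renamings $\beta$ and $\alpha$ with $B\beta=B_1$ and $B\alpha=B_2$.*
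5. *Apply the inverse renamings to get $P'=S\beta^r$ and $N'=T\alpha^r$.*
6. *Return $unflat(P'\cup N'\cup B)$ if $G$ is an nth power of it.*

*Muggleton's algorithm* [5, Algorithm 3] is the special case in which $S$ and $T$ must each consist of one literal, the two having the same predicate symbol. (Two misprints have been corrected: "square" for "nth power" in step 6, and an interchange of $\alpha$ and $\beta$.) As in that algorithm, $B_1$ and $B_2$ are not required to be disjoint. For $n=1$ they must coincide.

Call an equation $y=z$ a *dummy* if its two variables occur nowhere else. Adding dummies affects neither flatness nor the unflattening.

**Example 5 (Trace of Algorithm 1)** Let $C$ be

$$p(X)\leftarrow p(f(X)),\ p(g(X)).$$

Resolving each of its body atoms with the head of a further copy gives the cube $G=$

$$p(X)\leftarrow p(f(f(X))),\ p(g(f(X))),\ p(f(g(X))),\ p(g(g(X))).$$

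1. Let $F$ have head $p(X)$, body atoms $p(A_1),..,p(A_4)$, one dummy $d$, and the equations $Y=f(X)$, $Z=g(X)$, $A_1=f(Y)$, $A_2=g(Y)$, $A_3=f(Z)$, $A_4=g(Z)$.
2. Let $S=\{p(X)\}$ and $T=\{\overline{p(A_1)},\overline{p(A_2)}\}$. Then $|H|=9$.
3. Let $B_1$ be $(Y=f(X),\,Z=g(X),\,d)$ and $B_2$ be $(A_1=f(Y),\,A_2=g(Y),\,d)$. Then $B$ is $(V=f(U),\,W=g(U))$ together with a dummy.
4. Ignoring the dummy, $\beta=\{U/X,V/Y,W/Z\}$ and $\alpha=\{U/Y,V/A_1,W/A_2\}$.
5. $P'=\{p(U)\}$ and $N'=\{\overline{p(V)},\overline{p(W)}\}$.
6. The clause returned is $p(U)\leftarrow p(f(U)),\ p(g(U))$.

In general, Lemma 4 allows the two pieces which the algorithm needs to be placed in $F$ directly.

**Lemma 6 (Recovering a root)** *Let $G$ be an nth power of $C$. Let $P$ be a set of positive literals and $N$ a set of negative literals of $C$ such that $C-N$ and $C-P$ both θ-subsume $G$. Then Algorithm 1 has a run which selects flattened copies of $P$ and $N$ in step 2 and returns a variant of $C$.*

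**Proof.** Flatten $C$ by abstraction to $D=P'\cup N'\cup B$, where $P'$ and $N'$ are the ordinary literals obtained from $P$ and $N$, and $B$ is the rest. Since $B$ contains all the equations, it contains every variable of $D$. If $n=1$, choose $F=D$, $S=P'$, $T=N'$ and $B_1=B_2=B$.

Suppose $n\geq2$. Let $\beta$ and $\alpha$ rename $vars(D)$ to two disjoint sets of new variables. The clauses $P'\cup B$ and $N'\cup B$ unflatten to $C-N$ and $C-P$, so both fit $G$. Hence so does

$$(P'\cup B)\beta\ \cup\ (N'\cup B)\alpha .$$

By Lemma 4 this clause lies in a canonical flattening $F$ of $G$. Choose $S=P'\beta$, $T=N'\alpha$, $B_1=B\beta$ and $B_2=B\alpha$, pairing $b\beta$ with $b\alpha$ for each $b\in B$. Both $B_1$ and $B_2$ lie in $H$.

To meet the cardinality condition, let $h=|H|$ and add $(n-1)h$ dummies to $F$. Put $h-|B|$ of them into both $B_1$ and $B_2$, each paired with itself. Now $|H|=nh$ and $|B_1|=|B_2|=h$.

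Apart from dummies, the least generalisation has one variable for each pair $\langle x\beta,x\alpha\rangle$ with $x\in vars(B)$. It is therefore $B$, up to renaming. Steps 4 and 5 give back $P'$ and $N'$ under the same renaming, and step 6 returns a variant of $unflat(D)=C$. ∎

**Theorem 7 (Completeness and correctness of Algorithm 1)** *Let $C$ and $G$ be equality-free clauses and let $n\geq1$. Some run of Algorithm 1 on $G$ and $n$ returns a variant of $C$ if and only if $G$ is an nth power of $C$.*

**Proof.** Step 6 ensures correctness. For completeness apply Lemma 6 to the sets $P$ and $N$ of Lemma 2. ∎

## 6 Selecting a single pair of literals

Lemma 6 also applies to Muggleton's algorithm, and there its condition is necessary as well as sufficient.

**Theorem 8 (Roots found by Muggleton's algorithm)** *Let $G$ be an nth power of an equality-free clause $C$. With new variables in step 3, some run of Muggleton's algorithm returns a variant of $C$ if and only if $C$ has a positive literal $l$ and a negative literal $m$, with the same predicate symbol, such that $C-\{m\}$ and $C-\{l\}$ both θ-subsume $G$.*

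**Proof.** Sufficiency is Lemma 6 with $P=\{l\}$ and $N=\{m\}$.

Conversely, suppose that a run returns $C=(P'\cup N'\cup B^\circ)\mu$, where $\mu$ is the mgu of the equations of $B$. Write $P'\mu=\{l\}$ and $N'\mu=\{m\}$. The variables of $B$ are new, so $P'\beta=S$ and hence $(P'\cup B)\beta\subseteq F$. Since $F$ fits $G$, so does $P'\cup B$. The unflattening of $P'\cup B$ contains $C-\{m\}$, which therefore θ-subsumes $G$. The same argument with $N'$ and $\alpha$ applies to $C-\{l\}$. ∎

**Corollary 9 (Derivations using one pair)** *Muggleton's algorithm can recover an equality-free clause $C$ from any power whose derivation uses exactly two literals of $C$. This covers every square. It also covers every nth power, $n\geq2$, of a definite clause in which just one body atom has the predicate symbol of the head.*

**Proof.** The two literals are resolved against each other at the first step, so they have opposite signs and the same predicate symbol. Apply Lemma 2 and Theorem 8. ∎

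### 6.1 Problems with a single pair

**Example 10 (Incompleteness for every n ≥ 3)** Take $C$ and its cube from Example 5. Resolve a body atom with the head of a new copy of $C$ a further $n-3$ times, giving an nth power $G$. The head of $G$ is $p(X)$, and every body atom has at least two occurrences of function symbols.

For either negative literal $m$ of $C$, the clause $C-\{m\}$ is one of

$$p(X)\leftarrow p(f(X)),\qquad p(X)\leftarrow p(g(X)).$$

A substitution taking either clause into $G$ must fix $X$, in order to match the head. But neither $p(f(X))$ nor $p(g(X))$ is in the body of $G$. By Theorem 8 no run of Muggleton's algorithm returns $C$, whichever flattening it chooses.

The fault in [5] lies in the induction step of its Theorem 23. That step assumes that the next resolution is on the literal singled out by the inductive hypothesis, whereas a derivation may continue on a different literal.

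### 6.2 Reusing variables

Step 3 of [5] does not say how the variables of $B$ are named. The examples there use new variables, and the notation presumes that the renamings take the recovered literals back to the selected ones. So new variables appear to be intended. However, a least generalisation is determined only up to renaming, and the names could be counted among the choices. The original statement then holds.

**Theorem 11 (Completeness with reused variables)** *Suppose that step 3 may give any distinct names to the variables of $B$. Let $G$ be an nth power of an equality-free clause $C$. If $n=1$, assume that step 2 can be carried out. Then some run of Muggleton's algorithm returns a variant of $C$, and every clause returned is an nth root of $G$.*

**Proof.** Step 6 again gives correctness, and the case $n=1$ follows from Theorem 8.

For $n\geq2$ let the last copy of $C$ enter on the literal $m$. Then $C-\{m\}$ θ-subsumes $G$. The literal resolved against $m$ descends from a literal $m'$ of $C$ with the opposite sign and the same predicate symbol. Let $P$ and $N$ be the positive and negative parts of $\{m,m'\}$, and define $P',N',B,\beta,\alpha$ as in Lemma 6.

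The clause $B$ fits $G$, since it unflattens to $C-\{m,m'\}$. Each of $P'$ and $N'$ fits $G$, since by Lemma 2 every literal of $C$ has an instance in $G$. No two of $P'$, $N'$, $B\beta$ and $B\alpha$ share a variable, so by Lemma 4 their union lies in a canonical flattening of $G$.

Choose $S=P'$ and $T=N'$. Choose $B_1=B\beta$ and $B_2=B\alpha$, add dummies as in Lemma 6, and name the variables of the least generalisation as in $B$. Step 5 leaves $S$ and $T$ unchanged, and step 6 returns $unflat(P'\cup N'\cup B)=C$. ∎

## 7 Conclusion

Completeness of root construction rests on two facts. A power retains one instance of its root without the used negative literals, and another without the used positive literals. Any flat clause which fits the power can be made part of a flattening of it. These facts prove the amended algorithm complete for equality-free clauses, and determine which roots the original algorithm finds.

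Like the argument in [5], the proof relies on step 1 being free to choose among infinitely many flattenings, and it gives no bound on running time. The results concern roots in the sense of Definition 1. In view of [6], they do not show that every clause which implies $G$ is a root of a clause which θ-subsumes $G$.

## Appendix

## A Definitions from logic

A clause is a finite set of literals, and $vars(C)$ is the set of variables in $C$. The clause $C$ θ-subsumes $G$ if $C\theta\subseteq G$ for some substitution $\theta$. A renaming $\beta$ of $C$ maps $vars(C)$ one-to-one to variables. Its inverse is written $\beta^r$, and $C\beta$ is an alphabetic variant of $C$. A most general unifier (mgu) is a unifier of which every other unifier is an instance.

Let $C$ and $D$ have no common variables, let $l\in C$ and $m\in D$, and let $\theta$ be an mgu of $l$ and the complement of $m$. Then $((C-\{l\})\cup(D-\{m\}))\theta$ is their resolvent upon $l$ and $m$. For each remaining literal $k$ of a parent, $k\theta$ is a *descendant* of $k$ and of all the literals from which $k$ descends. A clause has finitely many nth powers up to variants, so the test in step 6 is decidable.

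Suppose two lists of literals are paired so that paired literals are variants. Their least generalisation [7] replaces each pair of variables at corresponding places by a single variable. Throughout the lists, equal pairs receive the same variable and different pairs receive different variables.
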